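# Confidence intervals for window averages of conditional quantiles: the largest admissible window

Claude

*Autonomous unpublished manuscript*

**Abstract**

Independent responses are observed at $n$ equidistant points. Their quantile curve is Hölder continuous, with a known constant and a known exponent $\gamma<1$. We seek a confidence interval for the average of the curve over a window of $n_h$ points. It must be valid uniformly over a class of models, and have length $O(n_h^{-1/2})$ at models with a positive Lipschitz error density. We show that this is possible exactly when $n_h=O(n^\kappa)$. The exponent $\kappa$ equals $2\gamma/(\gamma+1)$ for arbitrary continuous responses. It equals $2\gamma(3\gamma+1)/\{(\gamma+1)(2\gamma+1)\}$ if the conditional densities have known bounds near the quantile. It equals $2\gamma$ if they are also monotone there in a common direction, with a logarithmic gap when $\gamma=1/2$.

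**Keywords and phrases:** Quantile regression; fixed design; honest confidence interval; monotone density; lower bound.

## 1 Introduction

Kukush, Beirlant and Goegebeur (2005) estimate a conditional quantile $Q(x^*)$ by an order statistic of the $n_h$ responses in a window $[x^*-h_n,x^*+h_n]$. They obtain an asymptotic confidence interval whose length is of order $n_h^{-1/2}$. Two of their assumptions concern us. Their Condition (vi), local monotonicity of the conditional density, serves to bound the unknown reciprocal density by one-sided difference quotients. Their Condition (iv)\* restricts the window. For an equidistant design and a $\gamma$-Hölder curve it reads $n_h=o(n^{2\gamma/(2\gamma+1)})$.

For the value $Q(x^*)$ there is little room for improvement. A window of larger order cannot shorten a uniformly valid interval (Low, 1997), and two order statistics give an interval without any monotonicity. Under (iv)\*, however, $Q(x^*)$ differs from the average of $Q$ over the window by $o(n_h^{-1/2})$, so the same interval covers that average. We ask how far the window can be enlarged for this target. In mean regression with bounded variances there is no limit, since the sample mean is unbiased.

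For quantiles there is a limit, and we determine it. It depends on what is assumed about the densities, and monotonicity moves it by a power of $n$. For instance, take a window of fixed width and $\gamma<1$. Length $O(n^{-1/2})$ is impossible without assumptions on the densities. With known density bounds it is possible if and only if $\gamma\ge(1+\sqrt{17})/8$. If the densities are also monotone in a common direction, the threshold drops to $1/2$. We require uniform coverage, and so we impose the Hölder and density conditions at every design point, with known constants.

Root-$n$ limit theorems for averages of quantile estimates are given by Chaudhuri *et al.* (1997) and Volgushev *et al.* (2019). They concern particular estimators and assume a smooth conditional density. Jang and Candès (2023) construct distribution-free intervals for the quantile of the pooled distribution in a window, which is not a functional of $Q$ alone. We know of no earlier bounds on the optimal length for the problem treated here.

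Several of our tools are borrowed. Coverage over a large class with length judged on a smaller one is the setting of Low (1997) and Cai and Low (2004). Our first interval inverts sign tests, as in Dümbgen and Johns (2004) and Chernozhukov *et al.* (2009). The other two bound a bias by U-statistics, following Robins and van der Vaart (2006); see also Liu *et al.* (2020). Monotonicity enters through the difference quotient argument of Kukush *et al.* (2005). In the lower bounds, coupled perturbations of two functions go back to Robins *et al.* (2009), and mixing separately at each fixed design point is used by Wang *et al.* (2008). The rate $n^{-\gamma/(\gamma+1)}$ is familiar from boundary estimation (Korostelev and Tsybakov, 1993). The main new construction hides a narrow ridge of the density along a curve that the data locate only roughly.

Section 2 contains the model, the intervals and the results. They are proven in Section 3, and Section 4 lists what remains open.

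## 2 Intervals and their asymptotic properties

### 2.1 The model

Fix $\theta\in(0,1)$. Let $Y_1,\dots,Y_n$ be independent responses at the points $x_i=i/n$, with distribution functions $F_i$ and quantiles $q_i:=\inf\{y:F_i(y)\ge\theta\}$. Put
$$I_n:=\{i:|x_i-x^*|\le h_n\},\qquad N:=n_h=\#I_n,\qquad \mu:=\frac1N\sum_{i\in I_n}q_i .$$
The target is $\mu$. We fix
$$\gamma\in(0,1),\quad H>0,\quad 0<C_1<1<C_2,\quad C_3>0,\quad 0<\delta\le\tfrac18\min(\theta,1-\theta),\quad 0<\alpha\le\tfrac14 .$$
Placing $1$ between $C_1$ and $C_2$ only fixes the scale of the response.

**Condition (I).** *The $F_i$ are continuous, and for all $i,j$,*
$$|q_i-q_j|\le H|x_i-x_j|^\gamma .\tag{1}$$

**Condition (II).** *On $[q_i-\delta,q_i+\delta]$ each $F_i$ has a density $f_i$, and $C_1\le f_i\le C_2$ there.*

**Condition (III).** *On these intervals the $f_i$ are all nonincreasing, or all nondecreasing.*

These are uniform versions of Conditions (i) with $p=0$, (ii) and (vi) of Kukush *et al.* (2005). Let $\mathcal P_k$ be the class of models satisfying the first $k$ conditions, so that $\mathcal P_1\supset\mathcal P_2\supset\mathcal P_3$. The next condition is used only to assess length.

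**Condition (IV).** *For all $i,j$ and $|y|,|z|\le\delta$,*
$$|f_i(q_i+y)-f_j(q_j+z)|\le C_3(|y-z|+|x_i-x_j|).$$

Models satisfying (I), (II) and (IV) are called regular, and their class is denoted by $\mathcal R$. For suitable constants it contains the location-scale models with a Hölder quantile curve, a positive Lipschitz scale and a positive Lipschitz error density.

Let $\ell_k$ be the infimum of all $\ell$ for which some interval $\mathcal I=\mathcal I(Y_1,\dots,Y_n)$ satisfies
$$\inf_{P\in\mathcal P_k}P(\mu\in\mathcal I)\ge1-\alpha,\qquad \inf_{P\in\mathcal P_k\cap\mathcal R}P(|\mathcal I|\le\ell)\ge1-\alpha .\tag{2}$$
Define
$$\kappa_0:=\frac{2\gamma}{2\gamma+1}\;<\;\kappa_1:=\frac{2\gamma}{\gamma+1}\;<\;\kappa_2:=\frac{2\gamma(3\gamma+1)}{(\gamma+1)(2\gamma+1)}\;<\;\kappa_3:=2\gamma .$$
We assume throughout that $n^{\kappa_0}\le N\le n$. For smaller windows, the classical interval between two order statistics, enlarged by $H(N/n)^\gamma$, is valid on $\mathcal P_1$ and has length of order $N^{-1/2}$ on $\mathcal R$.

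The letters $c,C$ denote positive constants depending only on $\theta$ and the constants fixed above. All statements hold for $n$ beyond a threshold with the same dependence.

### 2.2 Lower bounds

**Theorem 1.** *For $k=1$ and $k=3$,*
$$\ell_k\ge c\,(N^{-1/2}+n^{-\kappa_k/2}),$$
*while*
$$\ell_2\ge c\,N^{-1/2}\max\{1,\,N/n^{\kappa_2}\}^{(\gamma+1)/(6\gamma+2)} .$$
*The bound for $\ell_1$ persists if coverage is required only when every $F_i$ has a positive continuous density on $[q_i-\delta,q_i+\delta]$. The bound for $\ell_2$ persists if coverage is required only when every $f_i$ is continuous and monotone there, in a direction that may depend on $i$.*

Thus density bounds with unspecified constants do not enlarge the admissible window. Neither does monotonicity without a common direction.

### 2.3 Construction of the intervals

Put
$$r:=n^{-\gamma/(2\gamma+1)},\qquad m_l:=2^{-l}r^{-2},\qquad w_l:=2^{-\lfloor l\gamma\rfloor}r .$$
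Then $m_0=n^{\kappa_0}$ and $w_l\asymp(m_l/n)^\gamma$. Let $\Pi_0$ be a partition of $I_n$ into $\lfloor N/m_0\rfloor$ blocks of consecutive indices, as equal in size as possible. Obtain $\Pi_{l}$ from $\Pi_{l-1}$ by halving every block as evenly as possible. As long as $m_l\ge8$, a block of $\Pi_l$ has between $m_l/2$ and $3m_l$ elements, and $q_i$ varies by at most $Cw_l$ on it.

Split $I_n$ into the residue classes $I^1,I^2,I^3$ modulo $3$. Write $B^j:=B\cap I^j$, and let $\operatorname{ave}$ denote the average over $i\in I^3$. Set
$$\rho_k:=N^{-1/2}+n^{-\kappa_k/2},$$
except that $\rho_3:=N^{-1/2}+n^{-1/2}\log n$ when $\gamma=1/2$.

*Pilot estimators.* For $i\in B\in\Pi_0$, let $\hat q_i$ be the order statistic of rank $\lceil\theta\,\#B^1\rceil$ among the $Y_j$, $j\in B^1$. Next cut $I_n$ into $\lfloor N^{1/4}\rfloor$ nearly equal groups $G$ of consecutive indices, and put
$$\hat f_G:=\frac{\#\{j\in G\cap I^2:|Y_j-\hat q_j|\le N^{-1/4}\}}{2N^{-1/4}\,\#(G\cap I^2)} .$$
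For $i\in G$, let $\hat\lambda_i$ be the reciprocal of the point of $[C_1,C_2]$ nearest to $\hat f_G$.

*The interval for $\mathcal P_1$.* For a vector $t=(t_i)_{i\in I_n}$ write $T_A(t):=\sum_{i\in A}\{I(Y_i\le t_i)-\theta\}$. Consider the inequality
$$\sum_{B\in\Pi_0}\exp\{T_{B^j}(t)^2/\#B^j\}\le K\,\#\Pi_0 ,\tag{3}$$
where $K$ is a constant. We accept $t$ if it satisfies the Hölder inequality (1), inequality (3) with $j=3$, and
$$\Big|\sum_{i\in I^3}\hat\lambda_i\{I(Y_i\le t_i)-\theta\}\Big|\le K\sqrt N .\tag{4}$$
Take the smallest closed interval containing $\operatorname{ave}t_i$ for all accepted $t$, or $\{0\}$ if there are none. Enlarging it by $K\rho_1$ on each side gives $\mathcal I_1$.

*The intervals for $\mathcal P_2$ and $\mathcal P_3$.* Both are centered at
$$\hat\mu:=\operatorname{ave}\big[\hat q_i+\hat\lambda_i\{\theta-I(Y_i\le\hat q_i)\}\big].$$
We estimate a bound for its bias, using levels $l=0,\dots,L$ and cell widths $v_l$ chosen as follows.

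- For $k=2$, take $v_l:=w_l$, and let $L$ be the largest $l$ with $m_l\ge m_0^{\gamma/(1+\gamma)}$. Then $m_Lw_L\asymp r$.
- For $k=3$, take $v_l:=r$, and let $L$ be the largest $l$ with $m_l\ge8$.

In both cases $w_L\asymp n^{-\kappa_k/2}$. Let $\mathcal J_l$ consist of the cells $J=[pv_l,(p+1)v_l)$, $p\in\mathbb Z$, that lie in $[-\delta/2,\delta/2]$. For such a cell put
$$\omega(J):=(1+|p|v_l/r)^{-4},\qquad \zeta_i(J):=v_l-\hat\lambda_i\,I(Y_i-\hat q_i\in J).$$
Define
$$U_l:=\sum_{B\in\Pi_l}\sum_{J\in\mathcal J_l}\omega(J)\sum_{i,j\in B^3,\ i\ne j}\zeta_i(J)\zeta_j(J),\qquad \hat b:=\sum_{l=0}^L\frac{w_l}{v_l}\sqrt{\frac{U_l^+}{Nm_l}},$$
where $U^+:=\max(U,0)$. The interval is
$$\mathcal I_k:=[\hat\mu-K(\hat b+\rho_k),\ \hat\mu+K(\hat b+\rho_k)] .$$

**Theorem 2.** *Let $k\in\{1,2,3\}$ and let the constant $K$ be large enough. Then $\mathcal I_k$ satisfies (2) with $\ell=C\rho_k$. In particular $\ell_k\le C\rho_k$.*

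### 2.4 The largest window

Theorems 1 and 2 give the following at once.

**Corollary.** *Let $(k,\gamma)\ne(3,1/2)$. Then*
$$\ell_k=O(n_h^{-1/2})\quad\text{if and only if}\quad n_h=O(n^{\kappa_k}).$$
*For $(k,\gamma)=(3,1/2)$ the condition $n_h=O(n/\log^2n)$ is sufficient.*

For $\gamma=1/3$, Condition (iv)\* stops at $n^{2/5}$, and the three limits are $n^{1/2}$, $n^{3/5}$ and $n^{2/3}$. A window of fixed width requires $\kappa_k\ge1$. For $k=2$ this means $4\gamma^2-\gamma-1\ge0$, that is, $\gamma\ge(1+\sqrt{17})/8\approx0.640$.

## 3 Proofs

We use two elementary bounds, valid for every $k$:
$$|\mu-\operatorname{ave}q_i|\le C(n^{-\gamma}+N^{-1})\le C\rho_k,\qquad r(N^{-1/4}+r)\le C\rho_k .\tag{5}$$
The first follows from (1) by grouping the indices in triples. The second follows from $r^2\le\max(n^{-1/2},n^{-\gamma})$.

We also use the inequality of Bretagnolle (1981); see Shorack and Wellner (1986, Chapter 25). For independent $Y_i$, a finite index set $A$ and an absolute constant $C$,
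$$P\big(Z_A\ge x\sqrt{\#A}\big)\le Ce^{-2x^2},\qquad Z_A:=\sup_y\Big|\sum_{i\in A}\{I(Y_i\le y)-F_i(y)\}\Big| .\tag{6}$$

**Lemma 1.** *Assume (I) and (II), and fix $K$ and $j\in\{1,3\}$. With probability at least $1-\alpha/4$ the following holds. Every $t$ that satisfies (3), and satisfies (1) within each block of $\Pi_0$, obeys*
$$\max_{i\in I_n}|t_i-q_i|\le r\log n,\qquad \sum_{i\in I_n}(1+|t_i-q_i|/r)^5\le CN .\tag{7}$$
*Here the constants may depend on $K$.*

*Proof.* Let $i\in B\in\Pi_0$ and suppose that $t_i\ge q_i$. The number $\min_Bt$ is at least $\max_Bq+t_i-q_i-Cr$. If $t_i-q_i>Cr$, then by (II),
$$T_{B^j}(t)\ge C_1\,\#B^j\min(t_i-q_i-Cr,\delta)-Z_{B^j}.$$
The case $t_i<q_i$ is symmetric. Since $\#B^j\asymp r^{-2}$, in all cases
$$\min(|t_i-q_i|,\delta)\le Cr\Big(1+\frac{|T_{B^j}(t)|}{\sqrt{\#B^j}}+\frac{Z_{B^j}}{\sqrt{\#B^j}}\Big).$$
By (3), the first ratio is at most $C\sqrt{\log n}$, and its fifth powers sum over $B$ to at most $C\,\#\Pi_0$. By (6), a union bound and Markov's inequality, the same holds for the second ratio with probability at least $1-\alpha/4$. The right side is then smaller than $\delta$, and (7) follows. $\square$

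The vector $\hat q$ is constant on the blocks of $\Pi_0$, and $|T_{B^1}(\hat q)|\le1$ almost surely. Hence the event $\mathcal E$ that (7) holds for $t=\hat q$ has probability at least $1-\alpha/4$ under (I) and (II). Put
$$e_i:=q_i-\hat q_i,\qquad d_i:=1-\hat\lambda_if_i(q_i).$$

**Lemma 2.** *In a regular model, given $\mathcal E$, with probability at least $1-\alpha/4$,*
$$\operatorname{ave}d_i^2\le C(N^{-1/2}+r^2).\tag{8}$$

*Proof.* For $i\in G$ we have $|d_i|\le|\hat f_G-f_i(q_i)|/C_1$. Condition on the responses in $I^1$. The variance of $\hat f_G$ is at most $CN^{-1/2}$. By (IV), its bias for $f_i(q_i)$ is at most
$$C\Big(N^{-1/4}+\frac{N^{3/4}}{n}+\frac1{\#(G\cap I^2)}\sum_{j\in G\cap I^2}|e_j|\Big).$$
Now use $N\le n$, Jensen's inequality, (7) and Markov's inequality. $\square$

In the next two lemmas $k\in\{2,3\}$, the model belongs to $\mathcal P_k$, and $\mathcal E$ holds. We write $E'$ for expectation given the responses in $I^1\cup I^2$. The functions
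$$D_i(y):=1-\hat\lambda_if_i(\hat q_i+y),\qquad|y|\le\delta/2,$$
are uniformly bounded, and $E'\zeta_i(J)=\int_JD_i$ for $i\in I^3$. Define
$$a(B,J):=\sum_{i\in B^3}\int_JD_i,\qquad V_l:=\sum_{B\in\Pi_l}\sum_{J\in\mathcal J_l}\omega(J)a(B,J)^2,\qquad b:=\sum_{l=0}^L\frac{w_l}{v_l}\sqrt{\frac{V_l}{Nm_l}} .$$

**Lemma 3.** *(Bias inequality)* $\ |\operatorname{ave}q_i-E'\hat\mu|\le C(b+w_L)$.

*Proof.* Since $F_i(q_i)=\theta$,
$$\operatorname{ave}q_i-E'\hat\mu=\operatorname{ave}\int_0^{e_i}D_i(y)\,dy .\tag{9}$$

1\. *Cells near the quantile curve.* For $B\in\Pi_l$, let $\tau_B$ be a multiple of $w_l$ nearest to the value of $e_i$ at the first index of $B$. Let $\tau_B'$ be the corresponding number for the parent of $B$, with $\tau'_B:=0$ if $l=0$. Both are multiples of $w_l$. As $\hat q$ is constant on the blocks of $\Pi_0$, we have $|e_i-\tau_B|\le Cw_l$ on $B$, and $|\tau_B-\tau'_B|\le Cw_l$ for $l\ge1$.

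Call $J\in\mathcal J_l$ relevant for $B$ if its distance from the segment between $\tau_B'$ and $\tau_B$ is at most $C_*v_l$, where $C_*$ is a large constant. There are at most $C(1+|\tau_B|/r)$ relevant cells, and each has $1/\omega(J)\le C(1+|\tau_B|/r)^4$. By the Cauchy–Schwarz inequality and (7),
$$S_l:=\sum_{B\in\Pi_l}\ \sum_{J\text{ relevant}}|a(B,J)|\le C\Big(V_l\sum_{B\in\Pi_l}(1+|\tau_B|/r)^5\Big)^{1/2}\le C\sqrt{V_lN/m_l}.\tag{10}$$

2\. *Telescoping.* For $k=2$ put $\bar D_i:=D_i$. For $k=3$, let $\bar D_i$ equal the mean of $D_i$ on each cell of width $r$. Then
$$\sum_{i\in I^3}\int_0^{e_i}\bar D_i=\sum_{l=0}^L\sum_{B\in\Pi_l}\int_{\tau'_B}^{\tau_B}\sum_{i\in B^3}\bar D_i+O(Nw_L).$$
The term of level $l$ is at most $C(w_l/v_l)S_l$ in absolute value. For $k=2$ this holds because each segment is a union of cells of $\mathcal J_l$. For $k=3$ it holds because the integrand equals $a(B,J)/r$ on $J$, and the part of the segment inside $J$ has length at most $Cw_l$. By (10) the whole expression is at most $CN(b+w_L)$ in absolute value. This settles $k=2$.

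3\. *Use of monotonicity.* Let $k=3$ and $B\in\Pi_0$. Choose relevant cells $J^-$ and $J^+$ lying to the left and to the right of all cells that contain some $e_i$, $i\in B$. Only the cell containing $e_i$ contributes to $\int_0^{e_i}(D_i-\bar D_i)$. On that cell, the monotone function $D_i$ lies between its means over $J^-$ and $J^+$. Hence
$$\Big|\int_0^{e_i}(D_i-\bar D_i)\Big|\le\Big|\int_{J^+}D_i-\int_{J^-}D_i\Big| .$$
By (III) the differences on the right have the same sign for all $i$. The sum of their absolute values over $B^3$ is therefore $|a(B,J^+)-a(B,J^-)|$. Summing over $B$ gives at most $S_0\le CNb$. $\square$

**Lemma 4.** $\ E'|\hat b-b|\le C\rho_k$.

*Proof.* 1. *One level.* We drop the index $l$. Write the vector $(\sqrt{\omega(J)}\,\zeta_i(J))_J$ as $\nu_i+X_i$, where $\nu_i$ is its conditional mean. Let $\Sigma_i$ be the conditional covariance matrix of $X_i$. The cells are disjoint and $\sum_J\omega(J)\le Cr/v$. Therefore
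$$|\nu_i|^2\le Cvr,\qquad \Sigma_i\le Cv\operatorname{diag}(\omega),\qquad\operatorname{tr}(\Sigma_i\Sigma_j)\le Cvr .$$
With $\nu_B:=\sum_{i\in B^3}\nu_i$ we have $V=\sum_B|\nu_B|^2$ and $U=V+R_1+R_2$, where
$$R_1:=2\sum_B\sum_{i\in B^3}\langle\nu_B,X_i\rangle,$$
$$R_2:=\sum_B\sum_{i,j\in B^3,\ i\ne j}\langle X_i,X_j\rangle-\sum_{i\in I^3}|\nu_i|^2-2\sum_{i\in I^3}\langle\nu_i,X_i\rangle .$$
Independence gives $E'R_1^2\le CmvV$. The first sum in $R_2$ has second moment at most $CNmvr$. The last has second moment at most $Cv\cdot Nvr$. Hence
$$E'|R_2|\le C\{(Nmvr)^{1/2}+Nvr+v\}.$$
Moreover $|\sqrt{U^+}-\sqrt V|\le|R_1|/\sqrt V+\sqrt{|R_2|}$, where the first term is absent if $V=0$. It follows that
$$\frac{E'|\sqrt{U^+}-\sqrt V|}{\sqrt{Nm}}\le C\Big\{\Big(\frac vN\Big)^{1/2}+\Big(\frac{vr}{mN}\Big)^{1/4}+\Big(\frac{vr}m\Big)^{1/2}\Big\}.\tag{11}$$

2\. *Summation.* Let $k=2$. The numbers $w_lr/m_l\asymp r^42^{l(1-\gamma)}$ grow geometrically, and the last one is of order $w_L^2$. So the right sides of (11) sum to at most
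$$C(N^{-1/2}+w_L^{1/2}N^{-1/4}+w_L)\le C\rho_2 .$$

Let $k=3$. After multiplication by $w_l/r$, the right side of (11) is at most
$$C\{(w_l/r)N^{-1/2}+w_lm_l^{-1/2}\}.$$
Here $w_lm_l^{-1/2}\asymp r^22^{l(1/2-\gamma)}$. These numbers sum to at most $C(r^2+n^{-\gamma})$ if $\gamma\ne1/2$, and to at most $Cn^{-1/2}\log n$ if $\gamma=1/2$. By (5) the total is at most $C\rho_3$. $\square$

**Lemma 5.** *Let $\pi_0$ be a prior on $\mathcal P_3\cap\mathcal R$ and $\pi_1$ a prior on $\mathcal P_k$. Let $M_0,M_1$ be the resulting laws of the sample. Suppose that the total variation distance between $M_0$ and $M_1$, and the probabilities $\pi_0(\mu>\Delta)$ and $\pi_1(\mu<2\Delta)$, are all at most $1/20$. Then $\ell_k\ge\Delta$.*

*Proof.* Take an interval with the coverage in (2). Under $M_0$, its left end exceeds $\Delta$ with probability at most $\alpha+1/20$. Its right end is below $2\Delta$ with probability at most $\alpha+2/20$. So its length is at least $\Delta$ with $M_0$-probability at least $1-2\alpha-3/20>\alpha$. Some model of $\mathcal P_3\cap\mathcal R$ then gives this event probability greater than $\alpha$. $\square$

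This argument uses coverage only at the models carried by the two priors.

**Proof of Theorem 1**

*Proof.* Let $g_0$ be the uniform density on $[-\theta,1-\theta]$. Let $\varphi$ equal $-1/(\theta-2\delta)$ on $[-\theta,-2\delta)$, equal $1/(1-\theta-2\delta)$ on $(2\delta,1-\theta]$, and vanish elsewhere. For small $|t|$, the density $g_t:=g_0+t\varphi$ has quantile $t$ and equals $1$ on $[-2\delta,2\delta]$. Also
$$\int g_t^2/g_{t'}\le1+C(t-t')^2 .\tag{12}$$
If $(t_i)$ is uniformly small and satisfies (1), the model with densities $g_{t_i}$ belongs to $\mathcal P_3\cap\mathcal R$.

Fix a smooth function $\psi$ supported in $[-4,4]$, with $|\psi|\le1$, with $\psi=1$ on $[-1,1]$, and with integral zero over each half-line. Fix a small constant $0<\beta<\min(1/2,1-C_1,C_2-1)$. For a sign $\varepsilon$ and $0\le a\le w/2$ we shall use the densities
$$g_{t+\varepsilon a}(y)-\varepsilon\beta\,\psi\big((y-t)/w\big).\tag{13}$$
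In each use, $t$ and $a$ tend to zero, $[t-w,t+w]\subset[-2\delta,2\delta]$, and $[t-4w,t+4w]\subset[-\theta,1-\theta]$. For $|z|\le w$, the distribution function of (13) at $t+z$ equals $\theta-\varepsilon a+(1-\varepsilon\beta)z$. Its quantile is therefore
$$t+\frac{a(\varepsilon+\beta)}{1-\beta^2}.\tag{14}$$
In parts 1 to 3, $\pi_0$ is the point mass at the model in which all densities are $g_0$.

1\. *The bound $cN^{-1/2}$ for every $k$.* Let $\pi_1$ be the point mass at the model with densities $g_{t_i}$, where
$$t_i:=\min\{cN^{-1/2},\ H(\operatorname{dist}(i,\mathbb Z\setminus I_n)/n)^\gamma\}.$$
The minimum equals its first argument once the distance reaches $n\{c/(H\sqrt N)\}^{1/\gamma}$. This is at most $(c/H)^{1/\gamma}N$, because $N\ge m_0$. For small $c$ we get $\mu\ge cN^{-1/2}/2$, and by (12) the total variation distance is at most $1/20$. Lemma 5 applies.

2\. *The bound $cn^{-\gamma}$ for every $k$.* Give $Y_i$ the density (13) with $t=0$, $w=2\delta$, $a=cn^{-\gamma}$ and independent symmetric signs $\varepsilon_i$. These densities are constant on $[-2\delta,2\delta]$. By (14), the model lies in $\mathcal P_3$ for small $c$. Averaging (13) over the sign gives $g_0$, so $M_1=M_0$. By (14) and Chebyshev's inequality, $\mu\ge a\beta/2$ with probability tending to one. Lemma 5 applies, and the case $k=3$ is complete.

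3\. *The case $k=1$.* Let $a:=cn^{-\gamma/(\gamma+1)}$. Mark the indices independently with probability $a/(1-\theta)$. Let $F_i^0$ spread mass $\theta$ uniformly on $[-\theta,0]$. It spreads the remaining mass uniformly on $[0,a]$ if $i$ is marked, and on $[a,1-\theta]$ otherwise. Averaging over the marks gives $M_0$ exactly. Put
$$q_i:=\min\big\{a,\ \min_{j\text{ marked}}H|x_i-x_j|^\gamma\big\}.$$
Then (1) holds and $F_i^0(q_i)=\theta$ for all $i$.

Replace $F_i^0$ by a law $F_i$ with a positive continuous density and $F_i(q_i)=\theta$, at total variation distance at most $n^{-2}$ from $F_i^0$. Such a law is obtained by approximating the density in $L^1$ and correcting the masses on the two sides of $q_i$ by continuous bumps. Its quantile is $q_i$. This defines $\pi_1$, and $M_1$ is within $1/n$ of $M_0$. For small $c$,
$$\pi_1(q_i<a)\le\{2n(a/H)^{1/\gamma}+1\}\frac a{1-\theta}\le\frac1{40}.$$
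Markov's inequality gives $\pi_1(\mu<a/2)\le1/20$, and Lemma 5 applies.

4\. *The case $k=2$: the priors.* By part 1 we may assume $N\ge n^{\kappa_2}=(n/r)^{2\gamma/(\gamma+1)}$. For a small constant $\eta\in(0,1)$ put
$$w:=\eta\Big(\frac r{nN}\Big)^{\gamma/(3\gamma+1)}=\eta N^{-1/2}\Big(\frac N{n^{\kappa_2}}\Big)^{(\gamma+1)/(6\gamma+2)},\qquad m:=\lfloor nw^{1/\gamma}\rfloor .$$
We must show that $\ell_2\ge cw$. If $m<2$, then $w\le2n^{-\gamma}$ and part 2 suffices. So let $m\ge2$. The definitions give
$$Nmw^3/r\le\eta^{3+1/\gamma},\qquad mw\le r,\qquad w/r\to0,\qquad m/m_0\to0 .\tag{15}$$

Let $M:=8m\lfloor m_0/(8m)\rfloor\asymp r^{-2}$. Place $\lfloor N/M\rfloor$ disjoint blocks of $M$ consecutive indices in $I_n$. Outside these blocks all densities are $g_0$.

Let $\phi$ be the piecewise linear function that vanishes at $0$, $1/2$ and $1$, equals $1$ on $[1/8,3/8]$, and equals $-1$ on $[5/8,7/8]$. At the $p$-th index $i$ of a block put $u_i:=r\phi(p/M)$. These numbers sum to zero over the block. Cut the indices with $p/M\in(1/8,3/8]\cup(5/8,7/8]$ into runs of length $m$. At the $p$-th index $i$ of a run put $a_i:=c_0w\min(p/m,1-p/m)$.

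Independently, draw $\xi$ uniformly from $[-c_0,c_0]$ for each block, and a symmetric sign $\varepsilon$ for each run. Inside a block but outside the runs, $Y_i$ has density $g_{\xi u_i}$ under both priors. In a run it has density
$$g_{\xi u_i+\varepsilon a_i}\ \text{ under }\pi_0,\qquad g_{\xi u_i+\varepsilon a_i}-\varepsilon\beta\,\psi\big((\cdot-\xi u_i)/w\big)\ \text{ under }\pi_1 .$$
By (14), under either prior,
$$|q_i-q_j|\le Cc_0\big\{r\min(1,|i-j|/M)+w\min(1,|i-j|/m)\big\}\le Cc_0|x_i-x_j|^\gamma .$$
We fix $c_0\le1$, independent of $\eta$, so that (1) holds. Then $\pi_0$ is carried by $\mathcal P_3\cap\mathcal R$ and $\pi_1$ by $\mathcal P_2$.

Under $\pi_0$ the mean of $\mu$ is zero. Under $\pi_1$ it is $\beta\sum a_i/\{N(1-\beta^2)\}\ge cw$. Under both, the variance of $\mu$ is at most $Cw^2m/N=o(w^2)$. It remains to bound the distance between $M_0$ and $M_1$.

5\. *The case $k=2$: the divergence.* The blocks are independent, so we consider one of them. Call a response central if it lies in $[-2\delta,2\delta]$. Let $\mathcal D$ record which responses are central, together with the values of the others. The term containing $\psi$ is supported in $[-2\delta,2\delta]$ and has integral zero. Hence $\xi$, the signs and $\mathcal D$ have the same joint law under both priors.

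Given $\mathcal D$, the central responses are independent and uniform under $M_0$. Under $M_1$, their likelihood ratio with respect to that law is the posterior mean of
$$\prod_i\big\{1-\varepsilon\beta\,\psi((Y_i-\xi u_i)/w)\big\},$$
where the product is over the central responses in the runs. Let $\chi^2(\mathcal D)$ be the chi-square divergence between these two conditional laws. Using two independent posterior draws, one of them primed, we have
$$1+\chi^2(\mathcal D)=E\Big[\prod_{\text{runs}}(1+\varepsilon\varepsilon'z)^{s}\ \Big|\ \mathcal D\Big],\qquad z:=\frac{\beta^2}{4\delta}\int\psi\Big(\frac{y-\xi r}w\Big)\psi\Big(\frac{y-\xi'r}w\Big)dy .$$
Here $s\le m$ is the number of central responses in the run. The same $z$ serves for $u_i=r$ and $u_i=-r$, because an autocorrelation function is even. We have $|z|\le Cw$, and $z=0$ unless $|\xi-\xi'|\le8w/r$.

Given $\xi$ and $\mathcal D$, the signs are independent. The posterior odds of each sign are a product of at most $m$ factors $1+O(w)$, so its posterior mean is $O(mw)$. Since $mw\to0$,
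$$E\big[(1+\varepsilon\varepsilon'z)^s\mid\xi,\xi',\mathcal D\big]\le1+Cm^2w^2 .$$
There are fewer than $M/m$ runs, and $Mmw^2\le w/r\to0$ by (15). Writing $p(\xi\mid\mathcal D)$ for the posterior density, we obtain
$$\chi^2(\mathcal D)\le CMmw^2\,P\big(|\xi-\xi'|\le8w/r\mid\mathcal D\big)\le CMmw^2\,\frac wr\int p(\xi\mid\mathcal D)^2\,d\xi .\tag{16}$$

Let $p_{\xi,\varepsilon}$ be the density of $\mathcal D$ given $\xi$ and all the signs. Let $p_\xi$ be its average over the signs, and $\bar p$ the marginal density. The function $x^2/y$ is jointly convex. Together with (12) this gives
$$\int\frac{p_\xi^2}{\bar p}\le\sup_{\xi',\varepsilon}\int\frac{p_{\xi,\varepsilon}^2}{p_{\xi',\varepsilon}}\le(1+Cr^2)^M\le C .$$
By Bayes' formula,
$$E\int p(\xi\mid\mathcal D)^2d\xi=\frac1{4c_0^2}\int_{-c_0}^{c_0}\Big(\int\frac{p_\xi^2}{\bar p}\Big)d\xi\le C .$$
The Kullback–Leibler divergence for one block is at most $E\chi^2(\mathcal D)$. Adding over the blocks, we get from (15) and (16) that
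$$\mathrm{KL}(M_1\|M_0)\le CNmw^3/r\le C\eta^{3+1/\gamma},$$
where $C$ does not depend on $\eta$. For small $\eta$, Pinsker's inequality and Lemma 5 give $\ell_2\ge cw$.

6\. *The last two assertions.* The models in parts 1 and 3 have positive continuous densities on $[q_i-\delta,q_i+\delta]$, which proves the assertion about $\ell_1$. The densities in parts 1 and 2 are constant on $[-2\delta,2\delta]$.

Now let $f$ be a density used by $\pi_1$ in part 4, with quantile $q$. Put $\Gamma(y):=\int_{-2\delta}^y|f'|$ on $[-2\delta,2\delta]$. Extend $\Gamma$ by constants to the two remaining parts of $[-\theta,1-\theta]$, so that it has integral zero on each side of $q$. Then $|\Gamma|\le C\beta$. For small $\beta$, both $f+\Gamma$ and $f-\Gamma$ are densities with quantile $q$ that satisfy (II). On $[-2\delta,2\delta]$ both are continuous, the first is nondecreasing and the second is nonincreasing. Choosing between them by an independent fair coin for each $i$ changes neither $M_1$ nor $\mu$. $\square$

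**Proof of Theorem 2**

*Proof.* 1. *Coverage for $k=2,3$.* We have $E'(\hat\mu-E'\hat\mu)^2\le C/N$. By Lemma 4 and Markov's inequality, with probability at least $1-3\alpha/4$ the event $\mathcal E$ holds, $|\hat\mu-E'\hat\mu|\le C\rho_k$, and $|\hat b-b|\le C\rho_k$. Lemma 3 and (5) then give $|\hat\mu-\mu|\le C(\hat b+\rho_k)$. Take $K\ge C$.

2\. *Length for $k=2,3$.* In a regular model, $|D_i(y)|\le|d_i|+C(|e_i|+|y|)$ on $\mathcal E$. The Cauchy–Schwarz inequality gives
$$V_l\le Cm_lv_l\sum_{i\in I^3}\int_{-\delta/2}^{\delta/2}\frac{D_i(y)^2\,dy}{(1+|y|/r)^4}\le Cm_lv_l\,r\sum_{i\in I^3}(d_i^2+e_i^2+r^2).$$
If (8) also holds, then by (7) and (5),
$$b\le C(N^{-1/4}+r)\sum_l\frac{w_l}{v_l}\sqrt{v_lr}\le Cr(N^{-1/4}+r)\le C\rho_k .$$
By Lemmas 2 and 4, $\hat b\le C\rho_k$ with probability at least $1-\alpha$.

3\. *Coverage for $k=1$.* Under (I), the variables $I(Y_i\le q_i)$, $i\in I^3$, are independent Bernoulli variables with mean $\theta$. They are independent of the bounded weights $\hat\lambda_i$. By Hoeffding's inequality, each term in (3) has expectation at most $3$ at $t=q$. Markov's and Chebyshev's inequalities show that $q$ is accepted with probability at least $1-\alpha$ for large $K$. In that case $\mu\in\mathcal I_1$ by (5).

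4\. *An empirical process bound.* Let the model be regular, and put
$$W(t):=\sum_{i\in I^3}\hat\lambda_i\{I(Y_i\le t_i)-F_i(t_i)\}.$$
Let $W^*$ be the supremum of $|W(t)|$ over all $t$ that satisfy (1) and $\max|t_i-q_i|\le\delta/2$. We claim that
$$E'W^*\le CN\rho_1 .\tag{17}$$

Let $j_0$ be the least integer with $2^{-j_0}\le\delta/2$, and choose $j_1$ with $2^{-j_1}\asymp n^{-\gamma/(\gamma+1)}$. For $j_0\le j\le j_1$, cut $I_n$ into at most $C(1+2^{j/\gamma}N/n)$ pieces on which every $t$ varies by at most $2^{-j-1}$. On each piece, round the maximum of $t$ up to a multiple of $2^{-j-1}$. This gives a vector $t^{(j)}$ with $t\le t^{(j)}\le t+2^{-j}$. Its first value has at most $C2^j$ possibilities, and each later value has at most $C$ given the previous one. So the logarithm of the number of possible $t^{(j)}$ is at most
$$\Lambda_j:=C(j+2^{j/\gamma}N/n).$$

Set $t^{(j_0-1)}:=q$. The increment $W(t^{(j)})-W(t^{(j-1)})$ is a sum of bounded independent centered variables, with variance at most $CN2^{-j}$. By Bernstein's inequality and a union bound, its absolute maximum over $t$ has expectation at most $C(\sqrt{N2^{-j}\Lambda_j}+\Lambda_j)$. Moreover $W(t)\le W(t^{(j_1)})+CN2^{-j_1}$, because the weights are positive, and $E'|W(q)|\le C\sqrt N$. Since $\gamma<1$, summation over $j$ yields
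$$E'\sup_tW(t)^+\le C\Big(\sqrt N+\frac{N\,2^{j_1(1/\gamma-1)/2}}{\sqrt n}+j_1^2+\frac{N\,2^{j_1/\gamma}}n+N2^{-j_1}\Big)\le CN\rho_1 .$$
Rounding minima down treats $-W$ in the same way, and (17) follows.

5\. *Length for $k=1$.* With probability at least $1-\alpha$, the following all hold: $\mathcal E$, inequality (8), the conclusion of Lemma 1 for $j=3$, and $W^*\le CN\rho_1$. Every accepted $t$ then satisfies (7). By (IV),
$$t_i-q_i=\hat\lambda_i\{F_i(t_i)-\theta\}+d_i(t_i-q_i)+O\big((t_i-q_i)^2\big).$$
Average over $I^3$ and use (4), (7), (8) and (5):
$$|\operatorname{ave}(t_i-q_i)|\le C\{N^{-1/2}+W^*/N+r(N^{-1/4}+r)\}\le C\rho_1 .$$
Hence $|\mathcal I_1|\le C\rho_1$. $\square$

## 4 Conclusion

For an equidistant design and Hölder exponent $\gamma<1$, the window average of a conditional quantile admits uniformly valid intervals of length $O(n_h^{-1/2})$ at regular models well beyond the undersmoothing range. We found the order of the largest such window for arbitrary continuous responses, for bounded densities, and, apart from a logarithmic factor at $\gamma=1/2$, for bounded densities that are monotone in a common direction.

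Two gaps remain. One is that logarithmic factor. The other concerns bounded densities and windows larger than $n^{\kappa_2}$. There Theorem 1 excludes length $O(n_h^{-1/2})$, but its bound and that of Theorem 2 have different orders, so the optimal length is not determined.

## References

[1] Bretagnolle, J., 1981. Statistique de Kolmogorov–Smirnov pour un échantillon non équiréparti. *Colloques Internationaux du CNRS*, **307**, 39-44.

[2] Cai, T.T. and Low, M.G., 2004. An adaptation theory for nonparametric confidence intervals. *Annals of Statistics*, **32**, 1805-1840.

[3] Chaudhuri, P., Doksum, K. and Samarov, A., 1997. On average derivative quantile regression. *Annals of Statistics*, **25**, 715-744.

[4] Chernozhukov, V., Hansen, C. and Jansson, M., 2009. Finite sample inference for quantile regression models. *Journal of Econometrics*, **152**, 93-103.

[5] Dümbgen, L. and Johns, R.B., 2004. Confidence bands for isotonic median curves using sign tests. *Journal of Computational and Graphical Statistics*, **13**, 519-533.

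[6] Jang, J. and Candès, E., 2023. Tight distribution-free confidence intervals for local quantile regression. arXiv:2307.08594.

[7] Korostelev, A.P. and Tsybakov, A.B., 1993. *Minimax theory of image reconstruction*. Springer, New York.

[8] Kukush, A., Beirlant, J. and Goegebeur, Y., 2005. Nonparametric estimation of conditional quantiles. Manuscript, K.U.Leuven.

[9] Liu, L., Mukherjee, R. and Robins, J.M., 2020. On nearly assumption-free tests of nominal confidence interval coverage for causal parameters estimated by machine learning. *Statistical Science*, **35**, 518-539.

[10] Low, M.G., 1997. On nonparametric confidence intervals. *Annals of Statistics*, **25**, 2547-2554.

[11] Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A., 2009. Semiparametric minimax rates. *Electronic Journal of Statistics*, **3**, 1305-1321.

[12] Robins, J. and van der Vaart, A., 2006. Adaptive nonparametric confidence sets. *Annals of Statistics*, **34**, 229-253.

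[13] Shorack, G.R. and Wellner, J.A., 1986. *Empirical processes with applications to statistics*. Wiley, New York.

[14] Volgushev, S., Chao, S.-K. and Cheng, G., 2019. Distributed inference for quantile regression processes. *Annals of Statistics*, **47**, 1634-1662.

[15] Wang, L., Brown, L.D., Cai, T.T. and Levine, M., 2008. Effect of mean on variance function estimation in nonparametric regression. *Annals of Statistics*, **36**, 646-664.
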